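\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=2em}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}
\begin{center}
{\Large\bfseries Natural Ascent of Length-Normalized Policy Updates\\[2pt]
by One Substitution\par}
\vspace{10pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Weighting a rollout by the reciprocal of its length biases the policy gradient. Schwab proved that the corresponding natural-gradient update still ascends when all outcome probabilities are controllable. This holds for binary rewards with any baseline in $[0,1]$, and for graded rewards with the exact conditional baseline. We prove the whole statement by one substitution in the equation that defines the natural direction. The direction is never computed, and the sign is read from the integrand. The proof needs only one controllable direction, so it applies unchanged to restricted policy classes that contain it. An independent argument for binary rewards compares one success with one failure and covers every diagonal metric. Descent under Euclidean softmax updates and descent under a one-parameter restriction both follow from one acute angle.
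\end{abstract}

\section{Introduction}
An agent trained on one rollout per request can center each reward by a common baseline and divide its update by the length of the rollout. The division introduces a bias \cite{liu2025}. Whether the biased update still raises the expected reward depends on the geometry in which the step is taken.

Schwab \cite{schwab2026} studies this question in a finite model. The ascent theorem of that paper, its Proposition~4.3, gives a positive answer for the Fisher metric on the full outcome simplex. It is accompanied by an exact threshold for Euclidean descent and by a one-parameter family in which the natural update descends. We give a simpler proof of the theorem and then recover these two companion results.

\paragraph{Contribution and relation to prior work.}
The proof in \cite{schwab2026}, the only one of the full statement that we know, works request by request. It writes down the replicator flow, verifies that this flow is the natural direction, computes the return derivative along it, and expands that derivative into two class-wise moments. We instead insert the advantage into the definition of the natural direction. This removes the flow, its verification, and the expansion. The earlier proof is already short, so the saving is a few lines. It also weakens the hypothesis, since the argument remains valid in policy classes where the replicator formula is false.

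The theorem and the identity \eqref{eq:main} are Schwab's, and our tools are standard. Equation~\eqref{eq:natural} is the normal equation of compatible function approximation \cite{sutton2000,kakade2001}. That the advantage is the Fisher gradient of the return is classical; Bibaut et al.\ give a coordinate-free account \cite{bibaut2026}. Two earlier sign arguments are close. Mei et al.\ use the nonnegative covariance of identically ordered vectors \cite{mei2023}. Oren et al.\ prove improvement for exponential updates with positive action-dependent weights on the exactly centered advantage \cite[Appendix~A.5]{oren2026}.

\section{Background and model}\label{sec:model}
\subsection{Outcomes and scores}
A request $X$ has a fixed distribution $q$ on a finite set. Given $X=\xi$, the policy selects an outcome $i$ from a finite set with probability $p_{\xi i}$, which is differentiable in a parameter $\theta\in\R^d$. All these probabilities are positive. The reward $R\in\R$ and the weight $w>0$ are fixed functions of the pair $(\xi,i)$. Length normalization is the case $w=1/T$, where $T$ is the rollout length. The baseline $b=b(X)$ is held fixed when the update is formed; a shared baseline is a constant one. Put
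\begin{equation}
 J=\E[R],\qquad J_X=\E[R\mid X],\qquad S=\nabla_\theta\log p,\qquad F=\E[w(R-b)S].
\end{equation}
The vector $F$ is the expected update, and $R-J_X$ is the \emph{advantage}.

\subsection{Tangents and the natural direction}
We record a velocity $\dot p$ by its relative rate $s=\dot p/p$ and call $s$ a \emph{tangent}. A parameter direction $v$ produces the tangent $s=v^\top S$, and these functions form a vector space $\mathcal T$. Total probability is conserved, so every tangent satisfies $\E[s\mid X]=0$. The outcome distributions are \emph{fully controllable} when every velocity that conserves probability is available, that is, when $\mathcal T$ contains every function of conditional mean zero.

Along $s=v^\top S$ the return changes at rate $\E[sR]$, and $v^\top F=\E[w(R-b)s]$. The squared Fisher norm is $\sum_\xi q_\xi\sum_i\dot p_{\xi i}^2/p_{\xi i}=\E[s^2]$. By definition, the \emph{natural direction} associated with $F$ is the unique $g\in\mathcal T$ that represents $F$ in this inner product:
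\begin{equation}\label{eq:natural}
 \E[gs]=\E[w(R-b)s]\qquad\text{for every }s\in\mathcal T.
\end{equation}
This is the definition used in \cite{schwab2026}, written in relative rates. We denote the first-order return change along $g$ by $\dot J=\E[gR]$.

\section{Ascent on the full simplex}\label{sec:ascent}
\subsection{The substitution}
The following statement contains \cite[Proposition~4.3]{schwab2026} and the equality case noted after it.

\begin{proposition}[Natural ascent]\label{prop:main}
Suppose the outcome distributions are fully controllable.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $R\in\{0,1\}$ and $0\leq b\leq1$, then $\dot J\geq0$. The inequality is strict exactly when some request has both labels.
\item For arbitrary rewards and $b=J_X$, one has $\dot J=\E[w(R-J_X)^2]$. With a single request, this equals $\E[w(R-J)^2]$.
\end{enumerate}
\end{proposition}
\begin{proof}
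The advantage has conditional mean zero, so it is a tangent. Using $\E[g\mid X]=0$ and then \eqref{eq:natural} with $s=R-J_X$, we obtain
\begin{equation}\label{eq:main}
 \dot J=\E[g(R-J_X)]=\E[w(R-b)(R-J_X)].
\end{equation}
For $b=J_X$ this is (ii). In (i), both $R-b$ and $R-J_X$ are nonnegative when $R=1$ and nonpositive when $R=0$, so the integrand is nonnegative. It vanishes on a request with one label. On a request with both, $0<J_X<1$, and the integrand is positive at a label different from $b$.
\end{proof}

\begin{remark}[One controllable direction]\label{rem:one}
Full controllability was used only to ensure that $R-J_X\in\mathcal T$. Proposition~\ref{prop:main} therefore holds under this condition alone, even if parameters are shared across requests. For example, enlarge any policy class by one scalar $t$, with probabilities proportional to $p_{\xi i}(\theta)e^{tR(\xi,i)}$. The score of $t$ is the advantage, so the proposition applies at every policy in the enlarged class.
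\end{remark}

\subsection{One success against one failure}
For binary rewards, the sign can also be found with no formula for $\dot J$. This second argument is independent of the first and is not specific to the Fisher metric. Given a positive function $m$ of the request and outcome, define $g\in\mathcal T$ by
\begin{equation}\label{eq:diagonal}
 \E[mgs]=\E[w(R-b)s]\qquad\text{for every }s\in\mathcal T.
\end{equation}
The choice $m=1$ gives the Fisher metric, and $m=p/q$ gives the Euclidean metric on the probabilities themselves. Such diagonal metrics are familiar from evolutionary game dynamics \cite{mertikopoulos2018}.

\begin{proposition}[Diagonal metrics]\label{prop:diagonal}
Assume full controllability, $R\in\{0,1\}$, and $0\leq b\leq1$. Along the solution of \eqref{eq:diagonal}, the success probability of every request with both labels has a strictly positive derivative.
\end{proposition}
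\begin{proof}
Suppose not, and fix a request where this fails. Its successes gain no mass in total, so its failures lose none. Hence some success $i$ has $g_i\leq0$ and some failure $j$ has $g_j\geq0$. Take the tangent that moves mass from $j$ to $i$, namely $s_i=1/p_i$, $s_j=-1/p_j$, and $s=0$ elsewhere. Then \eqref{eq:diagonal} gives the contradiction
\[
 0\geq m_ig_i-m_jg_j=w_i(1-b)+w_jb>0.\qedhere
\]
\end{proof}

A request with one label has constant return, so the case $m=1$ proves Proposition~\ref{prop:main}(i) again.

\section{Descent and policy geometry}\label{sec:descent}
The proof of the ascent theorem is complete. This section uses the same reading of signs to explain the companion results.

\subsection{A criterion for all lengths}
Consider any policy class and a symmetric positive definite preconditioner $M$. Let $a=\nabla J=\E[RS]$, and let $\sigma=a^\top MS$ be the tangent produced by the unweighted gradient step $Ma$. By the definition of $F$, the return derivative along $MF$ is
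\begin{equation}\label{eq:general}
 a^\top MF=\E[w(R-b)\sigma].
\end{equation}
Thus $\sigma$ takes the place of the advantage in \eqref{eq:main}.

\begin{proposition}[Ascent for every length assignment]\label{prop:lengths}
Fix the policy, binary rewards, and a baseline with $0<b<1$, and let $w=1/T$. Then $a^\top MF\geq0$ for every assignment of positive integer lengths if and only if $\sigma\geq0$ on all successes and $\sigma\leq0$ on all failures.
\end{proposition}
\begin{proof}
The sign condition says that $(R-b)\sigma\geq0$ everywhere, which suffices by \eqref{eq:general}. If it fails at some request--outcome pair, give that pair length one and all others length $L$. As $L\to\infty$, only its negative term survives in \eqref{eq:general}.
\end{proof}

Reversal is therefore possible exactly when the unweighted gradient already makes some success less likely or some failure more likely. The first effect is known in preference optimization as likelihood displacement \cite{razin2024}.

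\subsection{Three outcomes}
Take one request, rewards $(0,1,1)$, and softmax probabilities $p=(x,y,z)$ with logits $\theta\in\R^3$. Let $M=I$ and $b=J=1-x$. Outcome $i$ has score $e_i-p$, so
\begin{equation}\label{eq:angle}
 a=x(p-e_1),\qquad \sigma_2=-x\,(e_1-p)^\top(e_2-p).
\end{equation}
Hence $\sigma_2<0$ exactly when the edge $e_1e_2$ of the simplex subtends an acute angle at $p$. Near $e_3$ that angle is close to $60^\circ$. At such a policy, the proof of Proposition~\ref{prop:lengths} shows that lengths $(L,1,L)$ give descent for all large $L$.

For completeness we include the exact threshold of \cite[Proposition~4.2]{schwab2026}. Its proof uses the same splitting of the weights as the original, and we claim no saving there.

\begin{proposition}[Euclidean threshold]\label{prop:threshold}
Let the weights be $c(1,\kappa,1)$ with $c>0$ and $\kappa\geq1$, and put
\begin{align*}
 A&=\|p-e_1\|^2=(1-x)^2+y^2+z^2,\\
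 Q&=-(e_1-p)^\top(e_2-p)=y+x(1-x)-y^2-z^2.
\end{align*}
Then $a^\top F=cx^2\{A+(\kappa-1)yQ\}$. This is positive if $Q\geq0$. If $Q<0$, it is positive, zero, or negative according as $\kappa$ is below, equal to, or above $1+A/(-yQ)$.
\end{proposition}
\begin{proof}
In \eqref{eq:general}, the constant weight $c$ contributes $c\|a\|^2=cx^2A$. The surplus weight $c(\kappa-1)$ sits on an outcome with probability $y$, with $R-b=x$, and with $\sigma_2=xQ$. Adding the two contributions gives the formula, and $A>0$ gives the signs.
\end{proof}

\subsection{Restriction to one parameter}
Natural descent in a restricted family needs no separate example. Start at any $\theta$ with $a^\top F<0$, and restrict the parameter to the line $\theta+ta$. At $t=0$, the return has slope $\|a\|^2>0$, while the expected update of $t$ is $a^\top F<0$. In one dimension a metric only multiplies the update by a positive number. The natural update therefore lowers $t$, and with it the return to first order.

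The family evaluated in \cite{schwab2026} is of this form. Its policy $p=(1/10,1/10,4/5)$ has threshold $753/23$, so lengths $(100,1,100)$ give $a^\top F<0$. Its logit direction $(-9,1,8)$ equals $100a$.

\section{Discussion}
The two ascent arguments relax different assumptions. The substitution keeps the Fisher metric and needs one controllable direction. The two-outcome comparison keeps full control and allows any diagonal metric. In particular, the Euclidean metric on probabilities gives ascent for binary rewards, although the Euclidean metric on logits need not.

The condition in Remark~\ref{rem:one} is a real restriction. A neural policy, or a policy acting in a stochastic environment, need not be able to tilt its outcome law by the reward. All statements here concern the first-order effect of an expected update. We do not revisit the potential criterion, the estimators, or the experiments of \cite{schwab2026}.

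\section{Conclusion}
Inserting the advantage into the definition of the natural direction gives the return derivative in one line. The integrand is a weighted square for the exact conditional baseline. For binary rewards, it is a weighted product of two factors that never have opposite signs. This proves the full-simplex ascent theorem and extends it to every policy class whose tangent space contains the advantage.

\section*{Use of generative AI}
This note was written by an AI system. No proof depends on a computer calculation.

\begin{thebibliography}{9}
\bibitem{bibaut2026}
A.~Bibaut, H.~Zenati, T.~Rahier, and N.~Kallus.
Functional natural policy gradients.
arXiv:2603.28681, 2026.

\bibitem{kakade2001}
S.~M. Kakade.
A natural policy gradient.
In \emph{Advances in Neural Information Processing Systems 14}, pages 1531--1538, 2001.

\bibitem{liu2025}
Z.~Liu et al.
Understanding R1-Zero-like training: A critical perspective.
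arXiv:2503.20783, 2025.

\bibitem{mei2023}
J.~Mei, B.~Dai, A.~Agarwal, M.~Ghavamzadeh, C.~Szepesv\'ari, and D.~Schuurmans.
Ordering-based conditions for global convergence of policy gradient methods.
In \emph{Advances in Neural Information Processing Systems 36}, 2023. arXiv:2504.02130.

\bibitem{mertikopoulos2018}
P.~Mertikopoulos and W.~H. Sandholm.
Riemannian game dynamics.
\emph{Journal of Economic Theory}, 177:315--364, 2018. arXiv:1603.09173.

\bibitem{oren2026}
Y.~Oren, V.~Vadocz, W.~Zabka, T.~Evers, J.~Robine, W.~B\"ohmer, M.~T.~J. Spaan, M.~White, H.~Baier, and F.~Yu.
Towards optimal policy improvement.
arXiv:2610.01566, 2026.

\bibitem{razin2024}
N.~Razin, S.~Malladi, A.~Bhaskar, D.~Chen, S.~Arora, and B.~Hanin.
Unintentional unalignment: Likelihood displacement in direct preference optimization.
arXiv:2410.08847, 2024.

\bibitem{schwab2026}
L.~D. Schwab.
Ascent conditions for length-normalized single-rollout policy updates.
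arXiv:2610.14670, 2026.

\bibitem{sutton2000}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour.
Policy gradient methods for reinforcement learning with function approximation.
In \emph{Advances in Neural Information Processing Systems 12}, pages 1057--1063, 2000.
\end{thebibliography}
\end{document}
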